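# Instance-Optimality of PageRank and Random-Walk Estimation under Degree Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study constant-factor estimation of a vertex's PageRank, with constant damping, in directed graphs that are promised to have bounded degrees. Thorup and Wang showed that the classic bidirectional algorithm is instance-optimal on most graphs when its competitors must be correct on all graphs. Under a degree promise, that algorithm can take polynomial time on inputs that are solvable in polylogarithmic time.

We give a new algorithm for the adjacency-list model. For every common bound $\Delta\le(1-\Omega(1))n$ on the in- and out-degrees, it is instance-optimal up to a polylogarithmic factor on *every* valid input. The same holds for separate in- and out-degree bounds of at most $\sqrt n$, and we show that no algorithm achieves this with a polynomially larger threshold.

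For polylogarithmic degree bounds, we prove the same guarantee for every random-walk score with a known start distribution and nonnegative weights on walk lengths up to $\operatorname{polylog} n$. Within this range of lengths, the result covers heat kernel scores, multi-step transition probabilities and thresholded Personalized PageRank.

## 1 Introduction

PageRank [PBMW98] is a standard measure of centrality, and estimating it from a small part of the graph is a basic problem in sublinear algorithms [ABC+08, LBG16, BPP23, WWWY24, TW25, TWWY26].

Fix a constant $\alpha\in(0,1)$ and put $\lambda=1-\alpha$. A discounted walk stops with probability $\alpha$ at each step, and otherwise follows a random out-edge. Let $\pi(v,t)$ be the probability that such a walk from $v$ stops at $t$. In a graph with $n$ vertices and $m$ edges, the PageRank of $t$ is $\pi(t)=\sum_v\pi(v,t)/n$.

**Problem formulation.** We are given $n$ and two integer bounds $\Delta_{\rm in},\Delta_{\rm out}\ge1$. A *valid* input is a directed graph $G$ whose in- and out-degrees obey these bounds, together with a target $t$. We want to estimate $\pi(t)$ by querying adjacency lists. With equal bounds, this is the directed version of the bounded-degree model [GR02]. With both bounds equal to $n$, nothing is promised. We write $\Delta_{\min}$ and $\Delta_{\max}$ for the smaller and the larger bound.

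**Two known algorithms.** The bidirectional algorithm BiPR [LBG16] pushes probability mass backward from $t$ and samples forward walks. It takes $O(\sqrt{nd})$ time, where $d=\min\{\Delta_{\rm in},\Delta_{\rm out},\sqrt m\}$ [WWWY24]. The algorithm RoundingPush [TWWY26] uses the promise to reach the optimal worst-case time $\tilde O(n^{1/2-\gamma}d^{1/2})$, where

$$\theta=\min\{1,\log_{\Delta_{\rm in}}(1/\lambda)\},\qquad \gamma=\frac{\theta}{4-2\theta}.$$

For $\Delta_{\rm in}=1$ we take $\theta=1$.

### 1.1 Instance-Optimality

Fix a constant $C>1$. An algorithm $A$ is *good* if, on every valid input, its output is within a factor $C$ of the answer with probability at least $2/3$. Let $Q_A(G,t)$ be one plus its expected number of queries. We call an algorithm *instance-optimal* on $(G,t)$ if its expected running time is $\tilde O(Q_A(G,t))$ for every good $A$. The competitor $A$ may be designed for this particular input. The notion is due to Fagin, Lotem and Naor [FLN03].

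Thorup and Wang [TW25] proved that, when nothing is promised, an adaptive BiPR is instance-optimal on all graphs with at most polylogarithmically many vertices of degree close to $n$. They point out that this does not cover competitors that rely on degree bounds. A promise enlarges the set of good algorithms, so it makes instance-optimality harder to achieve. Neither BiPR nor RoundingPush achieves it, which leaves the question of whether any algorithm does.

### 1.2 Our Contribution: Instance-Optimality under Degree Bounds

We answer this question with an algorithm called BeamWalk. For any constant $\eta>0$, it returns a $(1\pm\eta)$-approximation with probability at least $1-1/n$ on every valid input. Throughout, $\varepsilon\in(0,1)$ is an arbitrary constant.

**Theorem 1.1.** *Let $\Delta_{\max}\le(1-\varepsilon)n$. For every good PageRank algorithm $A$ and every valid $(G,t)$, the expected running time of BeamWalk is*

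$$\tilde O\!\left(1+\frac{\Delta_{\max}}{\sqrt{n\Delta_{\min}}}\right)\cdot Q_A(G,t).$$

*In particular, BeamWalk is instance-optimal on every valid input if $\Delta_{\rm in}=\Delta_{\rm out}$ or if $\Delta_{\max}\le\sqrt n$. In the remaining cases, it is instance-optimal on every valid input with $m\le(1-\varepsilon)n\Delta_{\min}$.*

The analysis recovers the worst-case upper bound of [TWWY26]. It also recovers instance-optimality without a promise on graphs of degree at most $(1-\varepsilon)n$, first proved in [TW25] (see Remark 3.5).

On individual inputs, BeamWalk improves polynomially on both earlier algorithms. The following running times are for $\alpha=0.15$ and $\Delta_{\rm in}=\Delta_{\rm out}=2$ (Section 5.3).

| Input | BiPR | RoundingPush | BeamWalk |
|---|---|---|---|
| Binary tree directed to $t$ | $\Omega(n^{0.18})$ | $\Omega(n^{0.43})$ | $\operatorname{polylog}n$ |
| De Bruijn graph | $\Omega(n^{0.44})$ | $\Omega(n^{0.43})$ | $O(n^{0.39})$ |

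**General random-walk scores.** The method needs neither the geometric walk length nor the uniform start. Let $P$ be the transition matrix of $G$. Given a start distribution $\sigma$, weights $w_0,\dots,w_L\ge0$ with $L\ge1$, and an offset $\delta\ge0$, define

$$\psi=\psi_G(t)=\delta+\sum_{\ell=0}^{L}w_\ell\sum_u\sigma(u)P^\ell(u,t).\tag{1}$$

The parameters $\sigma,w,\delta$ are known to all algorithms.

**Theorem 1.2.** *Let $\Delta_{\max}\le(1-\varepsilon)n$, and let $A$ be a good algorithm for a score of the form (1).*

*(a) On every valid input, BeamWalk takes expected time $\Delta_{\max}^2\operatorname{poly}(L,\log n)\cdot Q_A(G,t)$. Hence it is instance-optimal on every valid input when $L$ and $\Delta_{\max}$ are polylogarithmic.*

*(b) If $\sigma$ is uniform and $\Delta_{\rm in}=\Delta_{\rm out}$, the factor $\Delta_{\max}^2$ can be dropped on every valid input with $\psi\ge\max_\ell w_\ell/(n\operatorname{polylog}n)$.*

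For polylogarithmic degree bounds, part (a) covers the following problems:

- estimating $P^L(s,t)$ for polylogarithmic $L$, however small this probability is;
- estimating heat kernel centrality at polylogarithmic temperature;
- estimating Personalized PageRank from any known start distribution, with an error threshold $\delta\ge n^{-O(1)}$.

In the last two problems, truncation at polylogarithmic length changes the score by a factor $1\pm1/n$.

For fixed $\sigma$, $L$ and $\eta$, the sequence of queries made by BeamWalk does not depend on the weights or on the degree bounds. These determine only how the answers are combined and when to stop. In the settings above, one way of exploring the graph is therefore optimal for all scores and all promises at once.

**The limit of instance-optimality.** The extra factor in Theorem 1.1 cannot be removed in general.

**Theorem 1.3.** *Let $\Delta_{\rm out}=1$ and $\Delta_{\rm in}\le n$. For every good PageRank algorithm $A$, there are a good algorithm $A'$ and a valid input on which $Q_A=\Omega(\Delta_{\rm in}/\sqrt n)\cdot Q_{A'}$.*

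So the factor in Theorem 1.1 is tight up to logarithms for $\Delta_{\rm out}=1$, and the threshold $\sqrt n$ is sharp in the same sense.

### 1.3 Other Related Work

**Instance-optimal graph search.** Bidirectional Dijkstra is instance-optimal in queries on positively weighted multigraphs [HHR+25]. Bertram, Jensen, Thorup, Wang and Yan [BJT+26] extend [TW25] to single-pair Personalized PageRank. Their algorithm combines forward pushes, backward pushes and forward walks. It is instance-optimal when $n$ is unknown or the graph is sparse.

Both PageRank papers treat geometric walk lengths, and their competitors have no degree promise. Our results do not contain all of theirs. In particular, we do not treat degrees close to $n$, adjacency queries, or single-pair scores that need very long walks. We also make no attempt to match their small logarithmic overheads.

**Sources of the techniques.** Forward and backward pushes come from [ACL06] and [ABC+08]. Bidirectional estimation for other length distributions appears in [BL15, BPP23], and undiscounted forward walks are used under a degree promise in [TWWY26].

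Our weighted backward walk is a form of Knuth's estimator [Knu75]. Walks from the target were used for undirected PageRank in [Wan24], and combining path samplers from both ends is familiar in rendering [VG95].

Our lower bound develops the idea of [TW25] of sending extra mass through a rarely inspected part of the graph. Its last step is the usual randomized-certificate argument [Aar08].

### 1.4 Techniques: Instance Complexity Analysis

Let $D_r$ be the total in-degree of the vertices $v$ with $\pi(v,t)\ge r$. In the instance-optimal cases of Theorem 1.1, the complexity of $(G,t)$ is $\tilde\Theta(1+T_{\rm PR})$, where

$$T_{\rm PR}=\max_{r>0}\ \min\left\{D_r,\ \frac r{\pi(t)}\min\Big\{1,\frac{D_r}n\Big\}^{\theta}\right\}.\tag{2}$$

Without the last factor, this is essentially the formula of [TW25]. That factor measures how much the promise helps on the given input.

For general scores, write $x_a=\sigma P^a$ and $y_j(v)=P^j(v,t)$. For $\varphi,r>0$, put

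$$N_a(\varphi)=|\{u:x_a(u)\ge\varphi\}|,\qquad T_j(r)=\sum_{v:\,y_j(v)\ge r}d_{\rm in}(v).$$

Abbreviating $N=N_a(\varphi)$ and $T=T_j(r)$, define

$$T^*=\max\ \min\left\{N,\ T,\ \frac{w_{a+i+j}\,\varphi\, r\,\min\{N,\,T\Delta_{\rm in}^{i-1}\}}{\psi}\right\}.\tag{3}$$

The maximum is over $\varphi,r>0$ and integers $a,j\ge0$, $i\ge1$ with $a+i+j\le L$. We read $0/0$ as $0$, and $x/0$ as $\infty$ for $x>0$. Note that $T^*\le n$.

For uniform $\sigma$ we also use

$$T^\circ=\max\ \min\left\{T,\ \frac{w_{i+j}\,r\,\min\{1,\,T\Delta_{\rm in}^{i-1}/n\}}{\psi}\right\},\tag{4}$$

with the maximum over $r>0$, $j\ge0$, $i\ge1$ and $i+j\le L$. Taking $a=0$ and $\varphi=1/n$ in (3) gives $T^*\ge\min\{T^\circ,n\}$.

### 1.5 Intuition for the Upper and Lower Bounds

Suppose that $N$ vertices each hold mass $\varphi$, and that $T$ edges each lead to $t$ with probability $r$. An algorithm making far fewer than $B$ queries will not notice changes to a random $1/B$ fraction of them.

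We can connect the changed vertices to the changed edges by trees of depth $i$. The promise lets each edge serve at most $\Delta_{\rm in}^{i-1}$ leaves. If $N,T\ge B$, the probability that can be hidden in this way is about

$$\varphi r\min\{N,T\Delta_{\rm in}^{i-1}\}/B.$$

The same expression arises in sampling. Suppose we average $B$ forward walks from the $N$ vertices. Each then contributes at most $\varphi rN/B$. If we instead average $B$ weighted backward walks from the $T$ edges, each contributes at most $\varphi rT\Delta_{\rm in}^{i-1}/B$. The better direction thus has error on the scale of what could be hidden. BeamWalk divides the score into few such pieces and picks a direction for each.

The lower bound has one further obstacle. The trees need spare vertices, and every vertex of $G$ may already be at its degree bound. Section 3.3 frees vertices without changing the degrees seen elsewhere.

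## 2 Preliminaries

**Query model.** The vertex set is $V=\{1,\dots,n\}$, and $n$ is sufficiently large. Loops are allowed and parallel edges are not. A query names any vertex and asks for its in-degree, its out-degree, or one cell of its in-list or out-list. An index out of range returns $\bot$. The lists may be in any order.

For running times, arithmetic and drawing a uniform integer take constant time, and dictionary operations take constant expected time. Since $\sigma$ is known, we assume that the vertices are numbered by nonincreasing $\sigma$, and that $\sigma(u)$ is available in constant time.

**Notations.** We set $P(u,v)=1/d_{\rm out}(u)$ for an edge $(u,v)$, and $P(u,v)=0$ otherwise. Then $\pi(v,t)=\sum_{j\ge0}\alpha\lambda^jP^j(v,t)$ and $\pi(t)\ge\alpha/n$. Under this definition, a walk that tries to leave a vertex of out-degree zero is lost. If it stops there instead, $\pi(t)$ changes only when $d_{\rm out}(t)=0$, and then by exactly the factor $1/\alpha$. The two conventions are therefore equivalent for us.

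For PageRank we use (1) with uniform $\sigma$, $\delta=0$, $w_\ell=\alpha\lambda^\ell$ and

$$L=2\lceil\log_{1/\lambda}(n^2/\alpha)\rceil.$$

Then $(1-1/n)\pi(t)\le\psi\le\pi(t)$, so estimating either quantity estimates the other.

From now on, $\Delta$ abbreviates $\Delta_{\rm in}$. Hidden constants may depend on $\alpha,\varepsilon,\eta,C$, and $\tilde O$ hides powers of $\log n$.

**Concentration bounds.** Let $f:V\to[0,1]$ have average $\bar f$, and let $W$ be a uniformly random $b$-subset of $V$. Hoeffding's inequality [Hoe63] gives

$$\Pr\Big[\sum_{v\in W}f(v)>(\bar f+x)b\Big]\le e^{-2bx^2}\qquad(x>0).$$

Let $X$ be a sum of independent $[0,1]$-valued variables, and let $u\ge\mathrm E X$. Bernstein's inequality gives

$$\Pr[|X-\mathrm EX|>xu]\le2e^{-x^2u/3}\qquad(0<x\le1).$$

**Paper organization.** Section 3 proves the lower bound, and Section 4 gives the algorithm. Section 5 derives Theorems 1.1 and 1.2. Section 6 proves Theorem 1.3.

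## 3 Lower Bounds

For a valid graph, put $\kappa=1$ if $m\le(1-\varepsilon)n\Delta_{\min}$, and $\kappa=\Delta_{\max}/\Delta_{\min}$ otherwise.

**Theorem 3.1.** *Let $\Delta_{\max}\le(1-\varepsilon)n$. For every score (1), every good algorithm $A$ and every valid $(G,t)$,*

$$Q_A(G,t)=\Omega\!\left(\frac{\min\{T^*,\,n/\kappa\}}{L^5\log n}\right).$$

Set

$$B=\min\left\{\frac{T^*}{17C^2L^3},\ \frac{\varepsilon n}{50\kappa\ln n}\right\},\qquad p=\frac{16L}{\varepsilon B}.$$

It suffices to prove $Q_A\ge\varepsilon B/(3200L^2)$. Since $Q_A\ge1$, we may assume $B\ge3200L^2/\varepsilon$. This gives $8Lp\le1/25$.

Fix $a,i,j,\varphi,r$ attaining (3), and let $\ell=a+i+j$. Then $N,T\ge T^*$, and

$$w_\ell\,\varphi r\min\{N,T\Delta^{i-1}\}\ \ge\ T^*\psi_G(t),\tag{5}$$

where the left side is positive. We will construct a random valid graph $G^+$ that usually has a much larger score, although each query detects the change with probability at most $p$.

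### 3.1 A Technical Lemma

We will redirect the out-edges of some vertices $u$ and replace an in-edge of some vertices $v$. We therefore need walks that reach $u$ for the first time, and walks that leave $v$ for the last time.

For a given length $a'$, a *prefix of $u$* is a walk of length $a'$ that ends at $u$ and does not visit $u$ earlier. Its weight is the $\sigma$-probability of its first vertex times its transition probabilities. For a given length $j'$, a *suffix of $v$* is a walk of length $j'$ from $v$ to $t$ that does not return to $v$. Its weight is the product of its transition probabilities.

**Lemma 3.2.** *There are $a'\le a$, $j'\le j$, a set $S$ of at least $N/L$ vertices, and a set $F$ of at least $T/L$ edges, with the following properties. The prefixes of each $u\in S$ have total weight at least $\varphi/L$. The suffixes of the head of each $e\in F$ have total weight at least $r/L$.*

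*Proof.* Split the walks counted by $x_a(u)$ at their first visit to $u$. This expresses $x_a(u)$ as a sum over $a'\le a$ of the total prefix weight times $P^{a-a'}(u,u)\le1$. There are $a+1\le L$ values of $a'$. So each of the $N$ vertices has prefix weight at least $\varphi/L$ for some $a'$, and one value of $a'$ serves at least $N/L$ of them.

For suffixes, split the walks counted by $y_j(v)$ at their last visit to $v$. Then apply the same argument to the $T$ edges whose heads satisfy $y_j(v)\ge r$. ∎

Fix these objects and put $i'=\ell-a'-j'$. Then $i\le i'\le L$.

### 3.2 Basic Structures in the Graph

Define

$$q_0=\lfloor|F|/B\rfloor,\qquad k=\min\{\lfloor|S|/B\rfloor,\ q_0\Delta^{i'-1}\},\qquad q=\min\{q_0,k\}.$$

Since $|S|,|F|\ge T^*/L\ge B$, we have $1\le q\le k\le q\Delta^{i'-1}$ and

$$\frac{\min\{N,T\Delta^{i-1}\}}{2LB}\le k\le\frac nB.\tag{6}$$

**Funnels.** Divide $\{1,\dots,k\}$ into $q$ nonempty groups of size at most $\Delta^{i'-1}$. For each group, identify its members with leaves of a complete $\Delta$-ary tree of depth $i'-1$. Keep the paths from these leaves to the top, directed upward, and add an edge from the top to a new root.

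We call the resulting tree a *funnel*. All its leaves are at distance exactly $i'$ from its root. Together, the funnels have at most $k(L-1)$ *inner* vertices, meaning vertices that are neither leaves nor roots.

**Random choices.** Choose the following independently and uniformly:

- a sequence $u_1,\dots,u_k$ of distinct vertices of $S$, forming a set $H$;
- a sequence $e_1,\dots,e_q$ of distinct edges of $F$;
- a set $W\subseteq V$ of size $b=\lceil6Ln/(\varepsilon B)\rceil$.

Call an edge of $G$ *deleted* if it has an endpoint in $W$, has its tail in $H$, or is one of $e_1,\dots,e_q$. A fixed edge is deleted with probability at most

$$2b/n+2/B\le p.\tag{7}$$

This bound also holds conditioned on $u_s=u$, for an edge whose tail is not $u$. Likewise it holds conditioned on $e_g=e$, for an edge other than $e$. A fixed vertex lies in $W\cup H$ with probability at most $p$.

Call $W$ *balanced* if it has the following two properties.

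(a) Every vertex has at most $(1-\varepsilon/2)b$ in-neighbors in $W$, and at most $(1-\varepsilon/2)b$ out-neighbors in $W$.

(b) $-(1-\varepsilon/2)b\Delta_{\rm in}\le\sum_{v\in W}\big(d_{\rm out}(v)-d_{\rm in}(v)\big)\le(1-\varepsilon/2)b\Delta_{\rm out}$.

**Lemma 3.3.** *The set $W$ is balanced with probability at least $24/25$.*

*Proof.* By the choice of $B$, we have $b\ge300\kappa\varepsilon^{-2}\ln n$. Every neighborhood has size at most $(1-\varepsilon)n$. By Hoeffding's inequality, (a) fails with probability at most $2ne^{-\varepsilon^2b/2}=o(1)$.

Suppose that $m\le(1-\varepsilon)n\Delta_{\min}$. Then $d_{\rm out}/\Delta_{\rm out}$ and $d_{\rm in}/\Delta_{\rm in}$ take values in $[0,1]$ and have average at most $1-\varepsilon$. Hoeffding's inequality shows that (b) fails with probability $o(1)$.

Otherwise $\kappa=\Delta_{\max}/\Delta_{\min}$. The function $d_{\rm out}-d_{\rm in}$ has average zero, and its average square is at most

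$$(m/n)(\Delta_{\rm out}+\Delta_{\rm in})\le2\Delta_{\min}\Delta_{\max}.$$

Sampling without replacement does not increase the variance of a sum. By Chebyshev's inequality, the sum in (b) exceeds $b\Delta_{\min}/2$ in absolute value with probability at most $8\kappa/b=o(1)$. ∎

### 3.3 Constructing $G^+$

**Lemma 3.4.** *If $W$ is balanced, there is a valid graph $G^+$ with the following properties.*

1. *Every undeleted edge keeps its cells in both adjacency lists.*
2. *In-degrees outside $W$, and out-degrees outside $W\cup H$, are unchanged.*
3. *If $s$ belongs to group $g$, a walk from $u_s$ is at the head of $e_g$ after $i'$ steps with probability one.*

*Proof.* Remove the deleted edges. Both lists of each vertex in $W$, and the out-list of each vertex in $H$, become empty and will be rebuilt. In every other list, a deleted edge leaves a *vacant* cell. We must fill all vacant cells.

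*Step 1: insert the funnels.* Use $u_s$ as leaf $s$, and use the head of $e_g$ as the root of funnel $g$. For the inner vertices, use distinct vertices of $W$ that are neither leaves nor roots. If the root of funnel $g$ lies outside $W$, the last edge of the funnel takes the in-cell of $e_g$.

Leaves and inner vertices now have out-degree one, and they will receive no more out-edges. This gives property 3 and creates no parallel edges. Inner vertices have in-degree at most $\Delta$. A root receives no more edges than it lost.

Let $W'$ be the set of vertices of $W$ not used by the funnels. They are currently isolated. By (6), $\varepsilon b/2\ge3Lk$, so

$$|W'|\ge b-k(L+1)\ge(1-\varepsilon/2)b+k.\tag{8}$$

A vacant out-cell held an edge into $W$ or one of the $q\le k$ chosen edges. A vacant in-cell held an edge from $W\cup H$. By (a) and (8), every list has at most $|W'|$ vacant cells.

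Let $\nu_{\rm out}$ and $\nu_{\rm in}$ be the total numbers of vacant out-cells and in-cells. Let $q'\le k$ be the number of in-cells filled in Step 1. Counting the deleted edges by their tails and by their heads gives

$$\nu_{\rm in}-\nu_{\rm out}=\sum_{v\in W}\big(d_{\rm out}(v)-d_{\rm in}(v)\big)+\sum_{v\in H\setminus W}d_{\rm out}(v)-q',$$

with degrees taken in $G$. By (b) and (8),

$$-|W'|\Delta_{\rm in}\le\nu_{\rm in}-\nu_{\rm out}\le|W'|\Delta_{\rm out}.\tag{9}$$

*Step 2: match vacant cells.* As long as some $u$ has a vacant out-cell, some $v$ has a vacant in-cell, and $(u,v)$ is not currently an edge, put $(u,v)$ in these cells. This preserves (9). We claim that, when the process ends,

$$\nu_{\rm out}\le|W'|\Delta_{\rm in}\qquad\text{and}\qquad\nu_{\rm in}\le|W'|\Delta_{\rm out}.\tag{10}$$

If either count is zero, this follows from (9). Otherwise, fix a vertex $v$ with a vacant in-cell. Every vertex with a vacant out-cell is an in-neighbor of $v$, so there are at most $\Delta_{\rm in}$ such vertices. Each has at most $|W'|$ vacant out-cells. This proves the first inequality, and the second is symmetric.

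*Step 3: fill the remaining cells.* List the vacant out-cells vertex by vertex, and assign them heads by cycling through $W'$. No list has more than $|W'|$ vacancies, so the cells of one vertex receive distinct heads. By (10), each vertex of $W'$ receives at most $\Delta_{\rm in}$ in-edges.

In the same way, assign tails in $W'$ to the vacant in-cells. Each vertex of $W'$ receives at most $\Delta_{\rm out}$ out-edges. All vacant cells belong to vertices outside $W$, so the two assignments share no edge.

The resulting graph is valid and satisfies properties 1 and 2. ∎

If $W$ is not balanced, we set $G^+=G$.

### 3.4 Proving Theorem 3.1

*The score increases.* Call leaf $s$ *intact* if both of the following hold:

- the prefixes of $u_s$ without deleted edges have total weight at least $\varphi/(2L)$;
- the suffixes of its root without deleted edges have total weight at least $r/(2L)$.

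Condition on $u_s=u$. No edge of a prefix of $u$ has tail $u$. By (7), each prefix contains a deleted edge with probability at most $Lp$. By Markov's inequality, more than half the prefix weight is lost with probability at most $2Lp$.

Now condition instead on $e_g=e$, where $g$ is the group of $s$. No suffix of the head of $e$ uses $e$, so the same bound holds for the suffixes.

Thus each leaf fails to be intact with probability at most $4Lp$. By Markov's inequality again, at least $k/2$ leaves are intact except with probability $8Lp\le1/25$. With probability at least $9/10$, this happens and $W$ is balanced.

In that case, a prefix or suffix without deleted edges has the same weight in $G^+$ as in $G$, because the tails of its edges lie outside $W\cup H$. A prefix, a funnel path and a suffix together form a walk of length $a'+i'+j'=\ell$. Different leaves give different walks, since they differ at time $a'$. By (5), (6) and the choice of $B$,

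$$\psi_{G^+}(t)\ge\frac{w_\ell\,k\varphi r}{8L^2}\ge\frac{w_\ell\,\varphi r\min\{N,T\Delta^{i-1}\}}{16L^3B}>C^2\psi_G(t).$$

*The change is rarely seen.* A degree query or an out-of-range query changes its answer only if its vertex lies in $W\cup H$. Any other query changes its answer only if the edge in its cell is deleted. Each fixed query therefore changes with probability at most $p$.

Run $A$ on $G$ and on $G^+$ with the same random seed. The queries made on $G$ are independent of $G^+$. By a union bound, the two runs differ with probability at most $pQ_A(G,t)$.

On $G$, the output is at most $C\psi_G(t)$ with probability at least $2/3$. On $G^+$, it exceeds $C\psi_G(t)$ with probability at least $(9/10)(2/3)=3/5$. Hence $pQ_A\ge4/15$, which gives $Q_A\ge\varepsilon B/(60L)$. ∎

**Remark 3.5.** Theorem 3.1 also holds for bounds as large as $n$, provided $G$ itself has degrees at most $(1-\varepsilon)n$. Lower each bound that is too large to $\lfloor(1-\varepsilon)n\rfloor$. A good algorithm stays good, and $\kappa$ does not increase. If $\Delta$ is lowered, then $\min\{N,T\Delta^{i-1}\}=\Theta(N)$ both before and after whenever $i\ge2$ and $T\ge1$. So $T^*$ changes by only a constant factor. Theorems 1.1 and 1.2 extend to such graphs in the same way.

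## 4 Upper Bounds

**Theorem 4.1.** *Fix $\eta\in(0,1]$. For every score (1) and every valid input, BeamWalk returns a value in $[(1-\eta)\psi,(1+\eta)\psi]$ with probability at least $1-1/n$. Its expected time is*

$$O\big((1+T^*)\,\Delta_{\rm out}L^6\log^5n\big).$$

*For uniform $\sigma$, its uniform version has the same accuracy and takes expected time $O((1+T^\circ)L^6\log^5n)$.*

### 4.1 Our Algorithm

The algorithm runs in rounds with budgets $B=1,2,4,\dots$. We describe one round.

**Splitting a vector.** Given a nonnegative vector $f$ and vertex costs $c(v)\ge0$, list the support of $f$ by nonincreasing value. Let $\bar c(v)$ be the total cost up to and including $v$. The *beam* consists of the vertices with $\bar c(v)\le B$. The *blocks* are the nonempty sets

$$\{v:2^{h-1}B<\bar c(v)\le2^hB\},\qquad h=1,2,\dots.$$

For every block $U$,

$$c\big(\{v:f(v)\ge\textstyle\max_Uf\}\big)>\max\{B,\ c(U)/2\}.\tag{11}$$

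Indeed, the set on the left contains the first vertex of $U$ and all earlier vertices. Its cost therefore exceeds $2^{h-1}B$, while $c(U)\le2^hB$.

**Pushing the beams.** Let $\rho_0$ be the indicator vector of $t$. For $j=0,\dots,L-1$, split $\rho_j$ with costs $d_{\rm in}$, and set

$$\rho_{j+1}=P\,(\rho_j\text{ restricted to its beam}).$$

This reads at most $B$ in-edges. For a block $U$ at level $j$, let $\rho_U$ be the restriction of $\rho_j$ to $U$. Let $r_U$ be its largest entry, and let $D(U)>0$ be the total in-degree of $U$.

Similarly, let $\mu_0=\sigma$. For $a=0,\dots,L-1$, split $\mu_a$ with unit costs, and set

$$\mu_{a+1}=(\mu_a\text{ restricted to its beam})\,P.$$

For a block $Z$ at level $a$, let $\mu_Z$ be the restriction of $\mu_a$ to $Z$, and let $\varphi_Z$ be its largest entry. The blocks of $\mu_0$ are intervals of vertex numbers and need not be listed.

The *uniform version* makes no forward pushes. It takes $V$ as the only forward block, at level $0$, and sets $\mu_a=0$ for $a\ge1$.

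In both versions, $\rho_j\le y_j$ and $\mu_a\le x_a$ entrywise.

**Decomposing the score.** A *piece* is a triple $(Z,U,i)$ consisting of a forward block at some level $a$, a backward block at some level $j$, and an integer $i\ge1$ with $a+i+j\le L$. Each level has $O(\log n)$ blocks, so the number of pieces is at most some $J=O(L^3\log^2n)$.

Unrolling the two recurrences gives

$$y_\ell=\rho_\ell+\sum_{j<\ell}\ \sum_{U\text{ at level }j}P^{\ell-j}\rho_U,\qquad x_s=\mu_s+\sum_{a<s}\ \sum_{Z\text{ at level }a}\mu_ZP^{s-a}.$$

Multiply the first identity by $\sigma$, and apply the second with $s=\ell-j$. We obtain

$$\psi=K+\sum_{(Z,U,i)}w_{a+i+j}\ \mu_ZP^i\rho_U,\tag{12}$$

where

$$K=\delta+\sum_{\ell=0}^Lw_\ell\Big(\langle\sigma,\rho_\ell\rangle+\sum_{j<\ell}\ \sum_{U\text{ at level }j}\langle\mu_{\ell-j},\rho_U\rangle\Big).$$

The algorithm computes $K$ exactly.

**Sampling a piece.** A forward walk from $Z$ starts at a uniform $u_0\in Z$ and follows uniform out-edges to $u_1,u_2,\dots$. Its sample for $(Z,U,i)$ is

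$$X^{\rightarrow}=|Z|\,\mu_Z(u_0)\,\rho_U(u_i).$$

A backward walk from $U$ starts with a uniform edge $(v_1,v_0)$ among the $D(U)$ edges with heads in $U$. It then follows uniform in-edges to $v_2,v_3,\dots$. Its sample is

$$X^{\leftarrow}=D(U)\,\rho_U(v_0)\,\mu_Z(v_i)\ \frac{\prod_{s=1}^{i-1}d_{\rm in}(v_s)}{\prod_{s=1}^{i}d_{\rm out}(v_s)}.$$

A sample is zero if its walk cannot complete $i$ steps. For each piece, we use $X^\rightarrow$ if $|Z|\le D(U)\Delta^{i-1}$, and $X^\leftarrow$ otherwise.

A *trial* runs one walk of up to $L$ steps from every forward block and every backward block. Its value is the sum over all pieces of $w_{a+i+j}$ times the chosen sample. Put

$$M=\sum_{(Z,U,i)}w_{a+i+j}\,\varphi_Zr_U\min\{|Z|,\ D(U)\Delta^{i-1}\}.$$

**Algorithm BeamWalk.** Let $\Lambda=\lceil36\eta^{-2}\ln n\rceil$. For $B=1,2,4,\dots$:

1. Compute the beams, the blocks, $K$ and $M$.
2. Run $B\Lambda$ independent trials, and let $\hat\psi$ be $K$ plus their average value.
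3. If $\hat\psi\ge M/B$, return $\hat\psi$.

The queries made in a round do not depend on $w$, $\delta$ or the degree bounds.

### 4.2 Analysis

**Lemma 4.2.** *The value of a trial lies in $[0,M]$ and has expectation $\psi-K$.*

*Proof.* Clearly $\mathrm EX^\rightarrow=\mu_ZP^i\rho_U$ and $0\le X^\rightarrow\le|Z|\varphi_Zr_U$.

Consider a walk $v_i\to\dots\to v_0$ with $v_0\in U$. The backward process selects it with probability $1/\big(D(U)\prod_{s=1}^{i-1}d_{\rm in}(v_s)\big)$. Multiplying this probability by $X^\leftarrow$ gives exactly the contribution of the walk to $\mu_ZP^i\rho_U$. So $X^\leftarrow$ has the same expectation as $X^\rightarrow$.

The promise gives $X^\leftarrow\le D(U)\Delta^{i-1}\varphi_Zr_U$. The algorithm uses the sample with the smaller bound, and the lemma follows from (12). ∎

Call a round *accurate* if

$$|\hat\psi-\psi|\le(\eta/2)\max\{\psi,M/B\}.$$

**Lemma 4.3.** *A round is accurate with probability at least $1-2n^{-3}$. If an accurate round returns an estimate, its error is at most $\eta\psi$.*

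*Proof.* If $M=0$, then $\hat\psi=K=\psi$. Otherwise, divide the trial values by $M$. Apply Bernstein's inequality with $x=\eta/2$ and $u=B\Lambda\max\{\psi,M/B\}/M\ge\Lambda$. The failure probability is at most $2e^{-\eta^2\Lambda/12}\le2n^{-3}$.

The second claim is immediate if $\psi\ge M/B$. Otherwise, the stopping rule and accuracy give $\psi\ge(1-\eta/2)M/B\ge M/(2B)$. The error is then at most $\eta M/(2B)\le\eta\psi$. ∎

The next lemma connects the algorithm to the lower bound.

**Lemma 4.4.** *If $B\ge T^*$, then $M\le2JT^*\psi$. For the uniform version, the same holds with $T^\circ$ in place of $T^*$.*

*Proof.* Fix a piece, and put $N=N_a(\varphi_Z)$ and $T=T_j(r_U)$. Since $\mu_a\le x_a$ and $\rho_j\le y_j$, inequality (11) gives

$$N>\max\{B,|Z|/2\},\qquad T>\max\{B,D(U)/2\}.$$

The first two terms of the minimum in (3) thus exceed $T^*$, so the third is at most $T^*$. The contribution of the piece to $M$ is therefore at most

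$$2w_{a+i+j}\,\varphi_Zr_U\min\{N,T\Delta^{i-1}\}\le2T^*\psi.$$

This includes the case $\psi=0$, in which the numerator in (3) must vanish. Summing over the pieces proves the first claim.

In the uniform version, $a=0$, $|Z|=n$ and $\varphi_Z=1/n$. The same argument applies to (4), and it needs only the bound on $T$. ∎

*Proof of Theorem 4.1.* Once $B\ge n^2$, there are no backward blocks. Then $M=0$ and the algorithm stops. There are thus $O(\log n)$ rounds, and correctness follows from Lemma 4.3 and a union bound.

In one round, pushing and sorting take $O(BL\Delta_{\rm out}\log n)$ time. The factor $\Delta_{\rm out}$ is absent in the uniform version. Computing $K$ takes $O(BL^2)$ time. With dictionaries for the vectors and running products along the walks, each trial takes $O(L^3\log^2n)$ time. A round therefore costs $O(B\Delta_{\rm out}L^3\log^3n)$, or $O(BL^3\log^3n)$ in the uniform version.

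Consider the first budget $B\ge4J(1+T^*)$. By Lemma 4.4, $M/B\le\psi/2$. If this round is reached and is accurate, then $\hat\psi\ge\psi/2$ and the algorithm stops. The budgets up to this round sum to $O(J(1+T^*))$. Later budgets sum to $O(n^2)$ and are used with probability at most $2n^{-3}$.

Multiplying by the cost per unit of budget gives the stated time. For the uniform version, replace $T^*$ by $T^\circ$. ∎

## 5 Instance-Optimality of BeamWalk

### 5.1 General Random-Walk Scores

*Proof of Theorem 1.2.* Since $T^*\le n$, Theorem 3.1 gives $Q_A=\Omega(T^*/(\kappa L^5\log n))$. Also $Q_A\ge1$ and $\kappa\Delta_{\rm out}\le\Delta_{\max}^2$. Part (a) now follows from Theorem 4.1.

For (b), we have $\kappa=1$ and $T^\circ\le\max_\ell w_\ell/\psi=\tilde O(n)$. Hence $T^*\ge\min\{T^\circ,n\}=\tilde\Omega(T^\circ)$. Apply Theorem 3.1 and the uniform version of the algorithm. ∎

### 5.2 PageRank

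**Lemma 5.1.** *For PageRank, $T^\circ=O(T_{\rm PR})$ and $T_{\rm PR}=O(1+L^2T^\circ)$.*

*Proof.* Let $z\in[1/n,1]$, and put $g_i(z)=\lambda^i\min\{1,z\Delta^{i-1}\}$. We claim that

$$g_i(z)\le z^\theta\ \text{ for all }i\ge1,\qquad g_i(z)\ge\lambda^2z^\theta\ \text{ for some }1\le i\le L/2.\tag{13}$$

The first bound follows from $\min\{1,x\}\le x^\theta$ and $\lambda\Delta^\theta\le1$. For the second, take $i=1$ if $\theta=1$. Otherwise $\lambda=\Delta^{-\theta}$, and we take $i=1+\lceil\log_\Delta(1/z)\rceil\le2+\log_{1/\lambda}n\le L/2$.

Consider a term of (4) with $T=T_j(r)\ge1$. Put $r'=\alpha\lambda^jr$ and $z=\min\{1,T/n\}$. Then $D_{r'}\ge T$, and the numerator in (4) equals $r'g_i(z)\le r'z^\theta$. Since $\psi=\Theta(\pi(t))$, this proves $T^\circ=O(T_{\rm PR})$.

Conversely, suppose that $T_{\rm PR}\ge1$ is attained at $r'$. Then $r'\ge\pi(t)\ge\alpha/n$. Lengths $j\ge L/2$ contribute at most $\alpha/n^2\le r'/2$ to any $\pi(v,t)$. So each vertex counted by $D_{r'}$ has some $j<L/2$ with $\alpha\lambda^jy_j(v)\ge r'/L$.

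One value of $j$ accounts for total in-degree at least $D_{r'}/L$. Use this $j$ in (4), with $r=r'/(L\alpha\lambda^j)$ and the index $i$ given by (13) for $z=\min\{1,T_j(r)/n\}$. This yields $T^\circ\ge\lambda^2T_{\rm PR}/L^2$. ∎

**Lemma 5.2.** *On every valid input, $T_{\rm PR}=O(n^{1/2-\gamma}d^{1/2})$, where $d=\min\{\Delta_{\rm in},\Delta_{\rm out},\sqrt m\}$.*

*Proof.* As in [WWWY24], we first show that

$$rD_r\le\sum_{(u,v)\in E}\pi(v,t)=O(dn\pi(t)).$$

Grouping the edges by their heads bounds the sum by $\Delta_{\rm in}n\pi(t)$. The edges leaving $u$ contribute at most $d_{\rm out}(u)\pi(u,t)/\lambda$, which gives the bound with $\Delta_{\rm out}$. They also contribute at most $n\pi(t)$. Using this last estimate for the at most $\sqrt m$ vertices of out-degree above $\sqrt m$, and the previous one for the others, gives the bound with $\sqrt m$.

Consequently,

$$T_{\rm PR}\le\max_{D>0}\min\{D,\ O(d)(n/D)^{1-\theta}\}=O\big(n(d/n)^{1/(2-\theta)}\big).$$

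Finally, $1/(2-\theta)=1/2+\gamma$ and $d^\gamma\le\Delta^\theta\le1/\lambda$. ∎

*Proof of Theorem 1.1.* The uniform version takes expected time $\tilde O(1+T^\circ)$. By Theorem 3.1, $Q_A=\tilde\Omega(1+\min\{T^\circ,n/\kappa\})$. The ratio of these bounds is $\tilde O(1+\kappa T^\circ/n)$.

By Lemmas 5.1 and 5.2, $T^\circ=O(\sqrt{n\Delta_{\min}})$. Substituting $\kappa\le\Delta_{\max}/\Delta_{\min}$ gives the stated factor. If $m\le(1-\varepsilon)n\Delta_{\min}$, then $\kappa=1$ and the ratio is $\tilde O(1)$. ∎

### 5.3 Comparison with the Known Algorithms

Let both degree bounds equal a constant $\Delta>1/\lambda$, so that $\lambda=\Delta^{-\theta}$. The adaptive BiPR takes expected time $\Omega(\max_r\min\{D_r,r/\pi(t)\})$ [TW25, Theorem 4.1]. With its published parameters, RoundingPush samples $\tilde\Theta(n^{(1-\theta)/(2-\theta)})$ walks on every input [TWWY26, Section 3.2].

**Trees.** Take a complete $\Delta$-ary tree directed toward its root $t$. Here $\pi(t)=\Theta(n^{-\theta})$. A vertex at depth $j$ has $\pi(v,t)=\alpha\Delta^{-\theta j}$, and at this threshold $D_r=\Theta(\Delta^j)$. Formula (2) gives $T_{\rm PR}=O(1)$, whereas BiPR takes $\Omega(n^{\theta/(1+\theta)})$ time.

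**De Bruijn graphs.** In the $\Delta$-ary de Bruijn graph, $\pi(t)=1/n$. For $j\le\log_\Delta n$, the vector $y_j$ equals $\Delta^{-j}$ on $\Delta^j$ vertices and is zero elsewhere. For larger $j$, it equals $1/n$ everywhere. By (4) and (13),

$$T^\circ=\Theta\Big(\max_j\min\{\Delta^j,\ n^{1-\theta}/\Delta^j\}\Big)=\Theta(n^{(1-\theta)/2}).$$

Using the thresholds $r=\alpha(\lambda/\Delta)^j$ shows that BiPR takes $\Omega(n^{1/(2+\theta)})$ time.

The table in Section 1.2 follows with $\theta=\log_2(1/0.85)\approx0.2345$.

## 6 Instance-Smart Algorithm for Unequal Degree Bounds

When the two bounds are far apart, a few in-degrees can account for every edge that the promise allows. An algorithm that knows where to look can then rule out hidden structure by counting.

*Proof of Theorem 1.3.* We may assume that $\Delta/\sqrt n$ exceeds a sufficiently large constant, since otherwise $A'=A$ suffices. Put $D=\lceil\sqrt n\rceil$ and $h=\lceil2n/\Delta\rceil\le\sqrt n$. Let $k$ be the least multiple of $h$ above $2C^2D/\lambda^2$. Then $k=\Theta(\sqrt n)$.

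**The instances.** Start with the following collection $\mathcal O$ of adjacency lists.

- The target $t$ has a loop, and $D$ *leaves* point to it.
- There are $h$ *hubs*, each with a loop.
- There are $k$ *spare* vertices, with $k/h$ pointing to each hub. They are omitted from the in-lists of the hubs.
- The remaining *ordinary* vertices point to the hubs and are divided evenly among them.

Each hub has between $n/(2h)$ and $\Delta/2+1$ ordinary vertices. The lists in $\mathcal O$ are inconsistent, but they define an answer to every query, with degrees given by list lengths.

To obtain $G$, choose $k/h$ ordinary vertices uniformly from each hub, and give their in-list cells to the spare vertices of that hub. Let $z$ be one of the $k$ chosen vertices, and make all $k$ of them point to $z$. Then $G$ is valid, and

$$\pi_G(t)=(1+\lambda D)/n\le2D/n.$$

To obtain $G^+$ from $G$, choose a uniform leaf $x$. Replace $(z,z)$ and $(x,t)$ by $(z,t)$ and $(x,x)$, with $z$ taking the cell of $x$ in the in-list of $t$. Then $G^+$ is valid, and

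$$\pi_{G^+}(t)\ge\lambda^2k/n>2C^2D/n.$$

Each fixed query has the same answer in $\mathcal O$, $G$ and $G^+$, except with probability $O(k/n+1/D)=O(1/\sqrt n)$.

**Every good algorithm is slow on some $G$.** Suppose that $Q_A(G,t)\le Q$ for every outcome $G$, and cut $A$ off after $20Q$ queries. With probability at least $2/3-1/20$, it finishes on $G$ with an output of at most $2CD/n$.

Apply a union bound to the queries that it makes on $\mathcal O$. This shows that its truncated runs on $G$ and $G^+$ agree except with probability $O(Q/\sqrt n)$. An output of at most $2CD/n$ is wrong on $G^+$. Hence

$$2/3-1/20-O(Q/\sqrt n)\le1/3,$$

and so $Q=\Omega(\sqrt n)$.

**Each $G$ has a fast good algorithm.** Let $A'$ know the set $R$ consisting of $t$, $z$ and the hubs. It checks that the target is $t$, that every vertex of $R$ has a loop, and that the in-degrees in $R$ sum to $n$. If any check fails, it runs BeamWalk.

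Suppose that all checks pass. A valid graph has at most $n$ edges, so every edge ends in $R$. The only out-edge of a vertex of $R$ is its loop. Hence every in-neighbor of $t$, other than $t$ itself, lies outside $R$ and has in-degree zero. It follows that

$$\pi(t)=\big(1+\lambda(d_{\rm in}(t)-1)\big)/n,$$

and $A'$ returns this value.

Thus $A'$ is good, and it makes $O(h)=O(n/\Delta)$ queries on $G$. On an input where $A$ is slow, the ratio is $\Omega(\Delta/\sqrt n)$. ∎
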